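# OPTIMAL DECAY OF THE VELOCITIES IN A RELAXED INERTIAL PROXIMAL ALGORITHM WITH NONDECREASING INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the relaxed inertial proximal algorithm of Attouch and Cabot slows down on a convex function that attains its minimum in a Hilbert space. Take a constant step size, and add to their hypotheses that the inertial coefficients $\alpha_k=(t_k-1)/t_{k+1}$ are nondecreasing. We show that their velocity estimate $o\big((\sum_{i\le k}t_i)^{-1/2}\big)$ improves to $o\big(t_k/\sum_{i\le k}t_i\big)$. For $\alpha_k=1-\alpha/k^q$ with $0\le q<1$, this replaces $o(k^{-(1+q)/2})$ by $o(1/k)$. When the proximal parameters are $\mathcal O(\sum_{i\le k}t_i)$, we also sharpen their bound on the distance from an iterate to its proximal image, and one-dimensional examples show that both new rates are optimal. For the wider class of nonincreasing sequences of potentials, which their proof also covers, the earlier velocity estimate cannot be improved.

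*Key words and phrases.* Heavy ball with friction; inertial proximal method; lower bounds; Lyapunov analysis; Moreau envelope; relaxation.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and proper, with $S=\operatorname{argmin}\Phi\neq\emptyset$. Attouch and Cabot [4] analyzed the Relaxed Inertial Proximal Algorithm

$$
\text{(RIPA)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1})\\
x_{k+1}=(1-\rho_k)y_k+\rho_k\operatorname{prox}_{\mu_k\Phi}(y_k),
\end{cases}\qquad k\ge1 .
$$

With $p_k=\operatorname{prox}_{\mu_k\Phi}(x_k)$, they estimated the value $\Phi(p_k)-\min\Phi$, the velocity $\|x_k-x_{k-1}\|$ and the residual $\|x_k-p_k\|$. The last two can be observed during a run, and the residual measures stationarity because $(x_k-p_k)/\mu_k\in\partial\Phi(p_k)$. Our aim is to find the true worst-case order of these quantities when the parameters vary monotonically.

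### 1.1. The known estimates

We call $s_k=\rho_k\mu_k$ the step size. Condition $(K_0)$ requires that the numbers

$$
t_k=1+\sum_{l=k}^{+\infty}\prod_{j=k}^{l}\alpha_j \tag{1}
$$

be finite. They then satisfy $\alpha_kt_{k+1}=t_k-1$.

**Theorem 1.1** ([4, Theorem 2.9]). *Let $\alpha_k\in[0,1]$ and $\rho_k\in\,]0,1]$, and let $(\mu_k)$ and $(s_k)$ be positive and nondecreasing. Assume $(K_0)$, and that $t_{k+1}^2-t_k^2\le m\,t_{k+1}$ for some $m\in[0,1[$ and all $k$. Then, with $\Sigma_k=\sum_{i=1}^kt_i$,*

$$
\Phi(p_k)-\min\Phi=o\Big(\frac1{\Sigma_k}\Big),\quad
\|x_k-x_{k-1}\|=o\Big(\sqrt{\frac{s_k}{\Sigma_k}}\Big),\quad
\|x_k-p_k\|=o\Big(\sqrt{\frac{\mu_k}{\Sigma_k}}\Big).
$$

All three estimates come from one bound on the mechanical energy. As noted in [4, Section 2.6], the velocity estimate remains true for the scheme $x_{k+1}=y_k-s_k\nabla\Theta_k(y_k)$. Here $(\Theta_k)$ is any nonincreasing sequence of convex functions that attain a common minimum value, with $\nabla\Theta_k$ being $1/s_k$-Lipschitz.

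### 1.2. Main results

Suppose, in addition to the hypotheses of Theorem 1.1, that $s_k$ is constant and $(\alpha_k)$ is nondecreasing. Theorem 2.4 gives

$$
\|x_k-x_{k-1}\|=o\Big(\frac{t_k}{\Sigma_k}\Big),\qquad
\|x_k-p_k\|=o\Big(\frac{\mu_k+t_k\sqrt{\mu_k}}{\Sigma_k}\Big).
$$

The velocity estimate gains the factor $t_k/\sqrt{\Sigma_k}$, which is always bounded. For constant inertia, the exponent is doubled. Nothing beyond monotonicity is required of $(\mu_k)$, and the theorem also allows certain growing step sizes.

Section 3 shows where the improvement stops.

- If $\mu_k=\mathcal O(\Sigma_k)$, the two new rates and the known rate for the values are optimal (Theorem 3.2 and Corollary 3.3). This is the condition under which [4, Theorem 2.10] proves convergence of the iterates.
- If $\alpha_2=0$, $t_{k+1}-t_k\to0$ and $\mu_k=o(\Sigma_k)$, the worst-case velocity is asymptotic to $d(x_1,S)\,t_k/\Sigma_k$, with constant exactly one (Theorem 3.5).
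- For general nonincreasing potentials, the velocity estimate of Theorem 1.1 is optimal (Theorem 3.6). No argument valid in that framework can therefore give our rate.

### 1.3. The continuous dynamic

The mechanism is easiest to see on the heavy ball with friction, for which the energy method gives $\|\dot x(t)\|=o(t^{-1/2})$; see [2]. We show that the kinetic energy stays below a moving average of its own past.

**Proposition 1.2.** *Let $\Phi$ be convex and of class $\mathcal C^1$, with $S\ne\emptyset$, and let $\gamma>0$. Every $\mathcal C^2$ solution on $[0,+\infty[$ of $\ddot x+\gamma\dot x+\nabla\Phi(x)=0$ satisfies $\|\dot x(t)\|=o(1/t)$.*

*Proof.* Set $T=\frac12\|\dot x\|^2$ and $W=\Phi(x)-\min\Phi+T$, so that $\dot W=-2\gamma T$. For $\xi\in\mathcal H$, let $V_\xi=\Phi(x)-\Phi(\xi)+\gamma\langle\dot x,x-\xi\rangle+T$. By convexity,

$$
\dot V_\xi=-\gamma\langle\gamma\dot x+\nabla\Phi(x),x-\xi\rangle\le\gamma(T-V_\xi). \tag{2}
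$$

First take $\xi\in S$ and $E=V_\xi+\frac12W+\frac{\gamma^2}2\|x-\xi\|^2$. Then (2) reads $\dot E+\gamma W\le0$, while $E\ge\frac12\|\dot x+\gamma(x-\xi)\|^2+\frac14\|\dot x\|^2$. Hence $x$ is bounded and $W$ is integrable. Since $W(t)\ge2\gamma\int_t^\infty T$, we get $\int_0^\infty tT(t)\,dt<+\infty$.

Now fix $t$ and take $\xi=x(t)$. Then $V_\xi(t)=T(t)$, and $V_\xi(0)\le C_0$ with $C_0\ge0$ independent of $t$. Integrating (2) gives

$$
T(t)\le M(t):=C_0e^{-\gamma t}+\gamma\int_0^te^{-\gamma(t-\tau)}T(\tau)\,d\tau .
$$

Thus $\dot M=\gamma(T-M)\le0$. By Fubini's theorem, $\int_0^\infty tM(t)\,dt<+\infty$. Therefore $M(t)=o(1/t^2)$. $\square$

In (RIPA), the potential is a Moreau envelope whose index may jump at every iteration. We handle this with the maximum principle of Section 2.2.

### 1.4. Related work

Without inertia, the speed of a convex gradient flow is nonincreasing and is $\mathcal O(1/t)$; see Brézis [7]. For the proximal point algorithm, see Güler [9], and Gu and Yang [8] for the exact constant. The inertial proximal algorithm goes back to Alvarez [1]. Its speed is not monotone, and the estimates for general inertial coefficients in [3, 4, 5] pass through the energy. Our Proposition 2.2 adapts these arguments, including the time-scaled growth condition of Attouch, Chbani and Riahi [5].

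The idea of anchoring a Lyapunov function at a later iterate comes from methods designed to make the gradient small at a prescribed final time. See Kim and Fessler [10], Lee, Park and Ryu [12], and the time-reversal duality of Kim, Ozdaglar, Park and Ryu [11]. Those works concern a fixed potential. We use the idea with no final time, an arbitrary initial velocity and a varying envelope. To our knowledge, the resulting rates are new even for constant inertia.

Multiples of $|x|$ are standard worst cases for proximal methods [13]. Optimality of the little-$o$ rate for the values under Nesterov-type inertia is proved in [14].

## 2. CONVERGENCE RATE OF THE VELOCITIES FOR (RIPA)

Set

$$
\nu_k=(1-\rho_k)\mu_k,\qquad a_k=s_kt_{k+1},\qquad \ell_k=s_kt_{k+1}^2,\qquad A_k=\sum_{i=1}^ka_i .
$$

Our assumptions on the parameters are the following:

$$
(H^+)\quad
\begin{cases}
\bullet\ \ 0<\rho_k\le1\text{ and }\mu_k>0;\\
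\bullet\ \ (\alpha_k)\text{ is nondecreasing in }[0,1]\text{ and satisfies }(K_0);\\
\bullet\ \ (s_k),\ (s_k/s_{k+1})\text{ and }(\nu_k)\text{ are nondecreasing};\\
\bullet\ \ \ell_k-\ell_{k-1}\le m\,a_k\text{ for some }m\in[0,1[\text{ and all }k\ge2.
\end{cases}
$$

For a constant step size, $(H^+)$ follows from the hypotheses of Theorem 1.1 and the monotonicity of $(\alpha_k)$.

In the proofs we normalize $\min\Phi=0$. We let $x^*$ be the projection of $x_1$ onto $S$, and set

$$
R=d(x_1,S)+\|x_1-x_0\| .
$$

The letter $C$ denotes positive constants that depend only on $m$ and $t_2$.

### 2.1. Preliminary results

**2.1.1. The parameters.** The speed acquired from rest under a unit force is given by

$$
b_1=s_1,\qquad b_k=\alpha_kb_{k-1}+s_k\quad(k\ge2).
$$

We also set

$$
B_k=\sum_{i=1}^kb_i,\qquad \theta_k=\frac{s_k}{b_k}\in\,]0,1],\qquad \lambda_k=\frac{b_k^2}{s_k},\qquad \Lambda_k=\lambda_k+\nu_k,\qquad c_0=\frac1{2t_2}.
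$$

Multiplying the recursion by $t_{k+1}$ gives

$$
t_{k+1}b_k=(t_k-1)b_{k-1}+a_k . \tag{3}
$$

**Lemma 2.1.** *Assume $(H^+)$.*

(i) *The sequences $(t_k)$, $(a_k)$, $(b_k)$, $(\lambda_k)$, $(\lambda_k-b_k)$ and $(\Lambda_k)$ are nonnegative and nondecreasing.*

(ii) *For $k\ge2$, we have $t_{k+1}\le t_k+1$ and $1/t_k\le1-\alpha_k\le2/t_{k+1}$.*

(iii) *For $k\ge1$, we have $c_0a_k\le b_k\le a_k$.*

*Proof.* (i) Termwise comparison in (1) shows that $(t_k)$ is nondecreasing, and so is $(a_k)$. The ratios $r_k=b_k/s_k$ satisfy $r_1=1$ and $r_k=1+\alpha_k\frac{s_{k-1}}{s_k}r_{k-1}$. The coefficient of $r_{k-1}$ is nondecreasing, so $(r_k)$ is nondecreasing by induction. The other claims follow from $b_k=s_kr_k$ and $\lambda_k=s_kr_k^2$.

(ii) We have $s_k(t_{k+1}^2-t_k^2)\le\ell_k-\ell_{k-1}\le s_kt_{k+1}$, so $t_{k+1}-t_k\le1$. Hence $(1-\alpha_k)t_{k+1}=1+t_{k+1}-t_k\le2$. The lower bound follows from $t_k=1+\alpha_kt_{k+1}\ge1+\alpha_kt_k$.

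(iii) Both inequalities hold for $k=1$. Suppose that they hold at $k-1$. Then $b_k\le s_k(\alpha_kt_k+1)\le s_kt_k\le a_k$. By (3) and $c_0\le\frac12$,

$$
t_{k+1}b_k\ge c_0(\ell_{k-1}-a_{k-1})+a_k\ge c_0(\ell_k-2a_k)+a_k\ge c_0t_{k+1}a_k .\qquad\square
$$

**2.1.2. The energy.** Let $u_k=\operatorname{prox}_{\mu_k\Phi}(y_k)$, $g_k=(y_k-u_k)/\mu_k$ and $v_k=x_{k+1}-x_k$. Then

$$
g_k\in\partial\Phi(u_k),\qquad x_{k+1}=u_k+\nu_kg_k,\qquad v_k=\alpha_kv_{k-1}-s_kg_k . \tag{4}
$$

Define the potential, kinetic and total energies by

$$
F_k=\Phi(u_k)+\frac{\nu_k}2\|g_k\|^2,\qquad T_k=\frac{\|v_k\|^2}{2s_k},\qquad W_k=F_k+T_k .
$$

The subgradient inequality between $u_k$ and $x^*$ gives

$$
F_k\le\langle g_k,x_{k+1}-x^*\rangle . \tag{5}
$$

For $k\ge2$, put $\delta_k=\nu_k-\nu_{k-1}\ge0$. We have $\Phi(u_k)-\Phi(u_{k-1})\le\langle g_k,v_k-\nu_kg_k+\nu_{k-1}g_{k-1}\rangle$. Since $2\langle g_k,g_{k-1}\rangle\le\|g_k\|^2+\|g_{k-1}\|^2$, this yields

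$$
F_k-F_{k-1}\le\langle g_k,v_k\rangle-\frac{\delta_k}2\|g_k\|^2 . \tag{6}
$$

**Proposition 2.2.** *Assume $(H^+)$.*

(i) *$\|u_k-x^*\|\le CR$ for all $k$.*

(ii) *$(W_k)$ is nonincreasing, and $\sum_{k\ge n}T_k/t_{k+1}\le W_n$ for all $n\ge1$.*

(iii) *$\sum_{k\ge2}a_kF_{k-1}\le CR^2$. Moreover, $A_kW_k\le CR^2$ and $A_kW_k\to0$.*

*Proof.* (i) Set $z_k=x_k+t_{k+1}v_k$ and $\mathcal E_k=\ell_kF_k+\frac12\|z_k-x^*\|^2$. By (4), $z_k-z_{k-1}=-a_kg_k$. Since $z_k=x_{k+1}+(t_{k+1}-1)v_k$, inequalities (5) and (6) give, for $k\ge2$,

$$
\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k-1}-x^*\|^2\le-a_k\langle g_k,z_k-x^*\rangle\le-a_kF_k-(\ell_k-a_k)(F_k-F_{k-1}).
$$

That is,

$$
\mathcal E_k+(a_k-\ell_k+\ell_{k-1})F_{k-1}\le\mathcal E_{k-1}. \tag{7}
$$

From (5) and $\|y_1-x^*\|\le R$, we get $0\le F_1\le R\|g_1\|-s_1\|g_1\|^2$. Hence $s_1\|g_1\|\le R$, $s_1F_1\le R^2/4$ and $\|v_1\|\le2R$. It follows that $\mathcal E_1+\ell_1W_1\le CR^2$.

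Now (7) yields $\|z_k-x^*\|\le CR$ and $\sum a_kF_{k-1}\le CR^2$. The point $x_{k+1}$ is a convex combination of $x_k$ and $z_k$, so $\|x_{k+1}-x^*\|\le CR$. Finally, $\langle g_k,u_k-x^*\rangle\ge0$ implies $\|u_k-x^*\|\le\|x_{k+1}-x^*\|$.

(ii) By (4), $2s_k\langle g_k,v_k\rangle\le\alpha_k^2\|v_{k-1}\|^2-\|v_k\|^2$. Therefore (6) gives

$$
W_k\le F_{k-1}+\alpha_k^2\frac{s_{k-1}}{s_k}T_{k-1}. \tag{8}
$$

By Lemma 2.1(ii), the right side is at most $W_{k-1}-T_{k-1}/t_k$. This proves (ii).

(iii) Multiply (8) by $\ell_k$, and then by $a_k$. Using $\alpha_kt_{k+1}=t_k-1$, we find

$$
\ell_kW_k+a_{k-1}T_{k-1}\le\ell_{k-1}W_{k-1}+a_kF_{k-1},\qquad a_kW_k\le a_kF_{k-1}+a_{k-1}T_{k-1}.
$$

The first inequality gives $\sum a_kT_k\le CR^2$, and the second then gives $\sum a_kW_k\le CR^2$. We conclude with Lemma A.1. $\square$

### 2.2. A maximum principle

We normalize the velocity by setting

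$$
G_k=-\frac{v_k}{b_k},\qquad X_k=\frac12\|G_k\|^2,\qquad\text{so that}\quad T_k=\lambda_kX_k .
$$

For $k\ge2$, (4) and convexity give

$$
G_k=(1-\theta_k)G_{k-1}+\theta_kg_k,\qquad X_k\le(1-\theta_k)X_{k-1}+\frac{\theta_k}2\|g_k\|^2 . \tag{9}
$$

Thus $G_k$ is updated by averaging with subgradients. We measure its failure to be a subgradient at $u_k$ by a Fenchel–Young gap restricted to the orbit:

$$
e_k(G)=\sup_{i\ge1}\big\{\Phi(u_k)+\langle G,u_i-u_k\rangle-\Phi(u_i)\big\}.
$$

The function $e_k$ is convex and nonnegative, and it vanishes at $g_k$. By Proposition 2.2(i), $e_k(G)\le\Phi(u_k)+CR\|G\|$. Moreover,

$$
e_k(G)-e_{k-1}(G)=\Phi(u_k)-\Phi(u_{k-1})-\langle G,u_k-u_{k-1}\rangle . \tag{10}
$$

Set $\varepsilon_k=e_k(G_k)+\frac{\nu_k}2\|g_k-G_k\|^2$, and define

$$
U_k=e_k(G_k)+\frac{\nu_k}2\|g_k\|^2+\lambda_kX_k,\qquad M_k=\max\Big\{X_k,\frac{U_k}{\Lambda_k}\Big\},
$$

$$
V_k=\varepsilon_k+\lambda_kX_k,\qquad \widetilde M_k=\max\Big\{X_k,\frac{V_k}{\Lambda_k}\Big\}.
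$$

Since $U_k\le2V_k+2\nu_kX_k$ and $V_k\le2U_k+2\nu_kX_k$, we have

$$
\tfrac14M_k\le\widetilde M_k\le4M_k . \tag{11}
$$

The bound on $e_k$ also gives

$$
\lambda_kM_k\le U_k\le W_k+CR\|G_k\| . \tag{12}
$$

Of the two equivalent sequences in (11), the first is monotone and the second is dominated by a moving average of $(X_k)$.

**Proposition 2.3.** *Assume $(H^+)$. For every $k\ge2$,*

(i) $M_k\le M_{k-1}$;

(ii) $\widetilde M_k\le(1-\theta_k)\widetilde M_{k-1}+4\theta_kX_k$;

(iii) $V_k+\theta_k\varepsilon_k\le V_{k-1}+(\Lambda_k-\Lambda_{k-1})X_{k-1}$.

*Proof.* By (9), $b_kg_k=b_kG_k+(\lambda_k-b_k)(G_k-G_{k-1})$. Since $\langle G_k-G_{k-1},G_k\rangle\ge X_k-X_{k-1}$, inequality (6) implies

$$
F_k-F_{k-1}\le-b_k(X_k+X_{k-1})-\lambda_k(X_k-X_{k-1})-\frac{\delta_k}2\|g_k\|^2 . \tag{13}
$$

(i) By (4),

$$
(u_k-u_{k-1})+\nu_{k-1}(g_k-g_{k-1})=v_k-\delta_kg_k .
$$

The two terms on the left have a nonnegative scalar product, because $\partial\Phi$ is monotone. Hence $\|u_k-u_{k-1}\|\le b_k\|G_k\|+\delta_k\|g_k\|$, and

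$$
-\langle G_{k-1},u_k-u_{k-1}\rangle\le b_k(X_k+X_{k-1})+\delta_kX_{k-1}+\frac{\delta_k}2\|g_k\|^2 . \tag{14}
$$

By convexity, $e_k(G_k)\le(1-\theta_k)e_k(G_{k-1})\le e_k(G_{k-1})$. So (10), with $G=G_{k-1}$, gives

$$
U_k-U_{k-1}\le F_k-F_{k-1}-\langle G_{k-1},u_k-u_{k-1}\rangle+\lambda_kX_k-\lambda_{k-1}X_{k-1}.
$$

Inserting (13) and (14), and using $\Lambda_k\ge\Lambda_{k-1}$, we obtain

$$
U_k\le U_{k-1}+(\Lambda_k-\Lambda_{k-1})X_{k-1}\le\Lambda_kM_{k-1}.
$$

This proves (i) when $X_k\le U_k/\Lambda_k$. Otherwise $\nu_kX_k>\frac{\nu_k}2\|g_k\|^2$, so $\frac12\|g_k\|^2<X_k$. Then (9) forces $M_k=X_k\le X_{k-1}\le M_{k-1}$.

(ii) and (iii). Let $\hat\varepsilon_k=e_k(G_{k-1})+\frac{\nu_k}2\|g_k-G_{k-1}\|^2\ge0$. By convexity, $\varepsilon_k\le(1-\theta_k)\hat\varepsilon_k$. Expanding the squares and using (4) and (10), we find

$$
\hat\varepsilon_k-\varepsilon_{k-1}=F_k-F_{k-1}-\langle G_{k-1},v_k\rangle+\delta_kX_{k-1}.
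$$

Since $-\langle G_{k-1},v_k\rangle\le b_k(X_k+X_{k-1})$, inequality (13) gives

$$
\hat\varepsilon_k+\lambda_kX_k\le V_{k-1}+(\Lambda_k-\Lambda_{k-1})X_{k-1}\le\Lambda_k\widetilde M_{k-1}.
$$

Assertion (iii) follows from $(1+\theta_k)\varepsilon_k\le\hat\varepsilon_k$. We also get

$$
V_k\le(1-\theta_k)(\hat\varepsilon_k+\lambda_kX_k)+\theta_k\lambda_kX_k\le\Lambda_k\big[(1-\theta_k)\widetilde M_{k-1}+\theta_kX_k\big].
$$

This proves (ii) when $X_k\le V_k/\Lambda_k$. Otherwise $\|g_k-G_k\|<\|G_k\|$, so $\frac12\|g_k\|^2\le4X_k$, and (ii) follows from (9). $\square$

### 2.3. Convergence rates

**Theorem 2.4.** *Assume $(H^+)$, and let $(x_k)$ be generated by (RIPA) from arbitrary $x_0,x_1\in\mathcal H$. For every $k\ge2$,*

$$
\Phi(p_k)-\min\Phi\le\frac{CR^2}{A_k},\qquad
\|x_{k+1}-x_k\|\le CR\,\frac{a_k}{A_k},\qquad
\|x_k-p_k\|\le CR\,\frac{\mu_k+a_k/\sqrt{\rho_k}}{A_k}.
$$

*For fixed $\Phi$, $x_0$ and $x_1$, each left side is little-$o$ of the corresponding rate as $k\to+\infty$.*

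*Proof.* The main point is to show that

$$
A_N^2M_N\le CR^2\quad\text{for all }N,\qquad\text{and}\qquad A_N^2M_N\to0 . \tag{15}
$$

We have $T_k/t_{k+1}=b_k^2X_k/a_k\ge c_0^2a_kX_k$. So Proposition 2.2(ii) gives

$$
\sum_{k\ge n}a_kX_k\le CW_n . \tag{16}
$$

Multiply Proposition 2.3(ii) by $t_{k+1}b_k$. Since $(1-\theta_k)b_k=\alpha_kb_{k-1}$, we get

$$
t_{k+1}b_k\widetilde M_k+b_{k-1}\widetilde M_{k-1}\le t_kb_{k-1}\widetilde M_{k-1}+4a_kX_k .
$$

Summing, we obtain for $1\le n\le N$

$$
\sum_{k=n}^Nb_k\widetilde M_k\le t_{n+1}b_n\widetilde M_n+4\sum_{k>n}a_kX_k .
$$

Note that $t_{n+1}b_n\le\lambda_n/c_0$. Using (11), (12), (16) and the monotonicity of $(M_k)$, we deduce

$$
M_N\sum_{k=n}^Nb_k\le C\big(W_n+R\|G_n\|\big). \tag{17}
$$

Let $j$ be the least index with $B_j\ge B_N/2$, so that $\sum_{n=j}^Nb_n\ge B_N/2$. Multiply (17) by $b_n$ and sum over $j\le n\le N$. The left side is at least $M_NB_N^2/8$. On the right side, the monotonicity of $(W_n)$, the Cauchy–Schwarz inequality and (16) give

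$$
\sum_{n=j}^Nb_nW_n\le B_NW_j,\qquad \sum_{n=j}^Nb_n\|G_n\|\le C\sqrt{B_NW_j}.
$$

Since $c_0A_N\le B_N\le2A_j$, it follows that

$$
A_N^2M_N\le C\big(A_jW_j+R\sqrt{A_jW_j}\big).
$$

As $j\to+\infty$ with $N$, Proposition 2.2(iii) proves (15).

*Velocity.* It suffices to note that $\|v_k\|\le a_k\sqrt{2M_k}$.

*Residual.* The map $I-\operatorname{prox}_{\mu_k\Phi}$ is nonexpansive, and $s_k\|g_k\|\le\|v_k\|+\|v_{k-1}\|$. Hence

$$
\|x_k-p_k\|\le\mu_k\|g_k\|+\|v_{k-1}\|\le\nu_k\|g_k\|+\|v_k\|+2\|v_{k-1}\| .
$$

From $\frac{\nu_k}2\|g_k\|^2\le\Lambda_kM_k$, we get

$$
\nu_k\|g_k\|\le\sqrt{2\nu_k\Lambda_kM_k}\le\big(\mu_k+a_k/\sqrt{\rho_k}\big)\sqrt{2M_k}.
$$

The other two terms are covered by the velocity estimate, because $\rho_k\le1$ and $A_k/a_k=1+A_{k-1}/a_k\le2A_{k-1}/a_{k-1}$.

*Values.* By the definition of $p_k$, and since $\nu_{k-1}\le\mu_k$,

$$
\Phi(p_k)\le\Phi(u_{k-1})+\frac1{2\mu_k}\|x_k-u_{k-1}\|^2\le F_{k-1}.
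$$

Thus $A_k\Phi(p_k)\le A_{k-1}W_{k-1}+a_kF_{k-1}$, and Proposition 2.2(iii) applies. $\square$

## 3. OPTIMALITY OF THE RATES

### 3.1. Lower bounds

Our examples begin with a descent along a constant slope.

**Lemma 3.1.** *Let $\alpha_k\ge0$, and let $(\nu_k)$ be nonnegative and nondecreasing. Take $\mathcal H=\mathbb R$ and $x_0=x_1=R>0$. Suppose that $\Phi(x)=\sigma x$ for $x\ge0$, where $0<\sigma\le R/(B_n+\nu_n)$. Then $v_j=-\sigma b_j$ and $x_{j+1}=R-\sigma B_j$ for $1\le j\le n$.*

*Proof.* By induction, $y_j-\mu_j\sigma=R-\sigma(B_j+\nu_j)\ge0$. The number $\sigma$ is a subgradient of $\Phi$ at this point. So this point is $u_j$, and $g_j=\sigma$. $\square$

**Theorem 3.2.** *Assume $(H^+)$, and let $R>0$ and $k\ge2$. Each of the inequalities*

$$
\Phi(p_k)-\min\Phi\ge\frac{R^2}{4(A_k+\mu_k)},\qquad
\|x_{k+1}-x_k\|\ge\frac{c_0R\,a_k}{A_k+\mu_k},\qquad
\|x_k-p_k\|\ge\frac RC\,\frac{\mu_k+a_k/\sqrt{\rho_k}}{A_k+\mu_k}
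$$

*holds, with $x_0=x_1=R$, for some convex $\Phi:\mathbb R\to\mathbb R_+$ that vanishes only at $0$. In particular, if $\mu_k=\mathcal O(A_k)$, the three bounds of Theorem 2.4 have the exact worst-case order.*

*Proof.* For $\Phi=\sigma|\cdot|$ with $\sigma=R/(B_k+\nu_k)$, Lemma 3.1 gives

$$
\|x_{k+1}-x_k\|=\frac{R\,b_k}{B_k+\nu_k}. \tag{18}
$$

This proves the second inequality.

For $\Phi=\sigma|\cdot|$ with $\sigma=R/(2B_{k-1}+2\mu_k)$, we get $p_k=x_k-\sigma\mu_k=R/2$. This proves the first inequality, and also gives

$$
\|x_k-p_k\|\ge\frac{R\mu_k}{2(A_k+\mu_k)}. \tag{19}
$$

For the third inequality, let $L=\lceil\rho_k^{-1/2}\rceil$, so that $1\le\rho_kL^2\le4$. If $L>c_0t_{k+1}/8$, then $a_k/\sqrt{\rho_k}=\mu_k\sqrt{\rho_k}\,t_{k+1}\le16\mu_k/c_0$, and (19) suffices.

Assume now that $L\le c_0t_{k+1}/8$. We let the iterates gather speed, and then run into a soft wall during the last $L$ steps. Set $n=k-1-L$. Lemma 2.1(ii) gives $t_{k+1}\le kt_2$, so $L\le k/16$ and $n\ge2$. By $(H^+)$, $\ell_n\ge\ell_k-(L+1)a_k\ge\ell_k/2$. Since $\ell_n=a_nt_{n+1}$ and both factors are nondecreasing,

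$$
t_{n+1}\ge\frac{t_{k+1}}2,\qquad b_n\ge c_0a_n\ge\frac{c_0a_k}2 .
$$

Consequently,

$$
L(1-\alpha_n)\le\frac{4L}{t_{k+1}}\le\frac14,\qquad \nu_n\le\mu_k\le s_kL^2\le\frac{Lb_n}4 . \tag{20}
$$

Take $\sigma=R/(B_n+\nu_n)$, $\eta=c_0/32$, and

$$
\Phi(x)=\sigma x\quad(x\ge0),\qquad \Phi(x)=\frac{\eta}{2\mu_k}x^2\quad(x<0).
$$

Lemma 3.1 gives $x_{n+1}=\sigma\nu_n$ and $v_n=-\sigma b_n$. For every $j$,

$$
\frac{\eta}{\mu_k}\min\{y_j,0\}\le g_j\le\sigma .
$$

Indeed, $g_j\in[0,\sigma]$ if $u_j\ge0$, while $g_j=\eta u_j/\mu_k$ and $y_j\le u_j$ if $u_j<0$.

The upper bound on $g_j$ implies $v_j\ge-\sigma b_j$ for all $j$. Hence $y_j\ge-\sigma La_k$ for $n<j\le n+L$. For these $j$, the lower bound then gives $-s_jg_j\le\eta\rho_k\sigma La_k$. Iterating (4) and using (20), we find

$$
v_j\le-\sigma b_n\prod_{i=n+1}^j\alpha_i+\eta\rho_kL^2\sigma a_k\le-\frac34\sigma b_n+4\eta\sigma a_k\le-\frac12\sigma b_n .
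$$

Therefore $x_k\le\sigma\nu_n-\frac12\sigma Lb_n\le-\frac14\sigma Lb_n$. Since $x_k<0$, we have $p_k=x_k/(1+\eta)$, and

$$
|x_k-p_k|\ge\frac{\eta}{1+\eta}\cdot\frac{\sigma Lb_n}4\ge\frac RC\,\frac{a_k/\sqrt{\rho_k}}{A_k+\mu_k}.
$$

The better of this example and (19) proves the third inequality. $\square$

The little-$o$ statements cannot be quantified either.

**Corollary 3.3.** *Assume $(H^+)$ and $\mu_k=\mathcal O(A_k)$, and let $\omega_k\to+\infty$. Let $Q_k$ be one of the three quantities in Theorem 2.4, and let $\bar Q_k$ be its rate there. There are a convex lower semicontinuous proper function on $\ell^2$ with $S=\{0\}$, and initial data $x_0=x_1$, such that $\sup_k\omega_kQ_k/\bar Q_k=+\infty$.*

*Proof.* Choose $k_i\ge2$ with $\omega_{k_i}\ge8^i$. Let $\Phi_i$ be given by Theorem 3.2 for $k=k_i$ and $R=2^{-i}$. Set $\Phi(\xi)=\sum_i\Phi_i(\xi_i)$ and $x_0=x_1=(2^{-i})_i$. The algorithm acts coordinatewise, so $Q_{k_i}/\bar Q_{k_i}$ is at least a fixed multiple of $4^{-i}$. $\square$

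**Remark 3.4.** The monotonicity of $(\alpha_k)$ cannot simply be dropped from Theorem 2.4. Take $\rho_k=\mu_k=1$. For $n=2,3,\dots$ in turn, let $t_k$ rise from $1$ to $n$ by steps of $\frac14$, and then return to $1$ by steps of $1$. The coefficients $\alpha_k=(t_k-1)/t_{k+1}$ vanish infinitely often, so (1) holds. The hypotheses of Theorem 1.1 are met with $m=\frac12$.

During each descent $\alpha_k=1$, so at its end $a_k=1$ and $b_k\ge n-1$. Summing (3) gives $B_k\le A_k$. Thus (18) produces a velocity of at least $(n-1)Ra_k/A_k$.

### 3.2. The exact constant

Let $\mathcal V_k$ be the supremum of $\|x_{k+1}-x_k\|$ over all $\mathcal H$, all $\Phi$ as in the introduction, and all $x_0=x_1$ with $d(x_1,S)\le1$.

**Theorem 3.5.** *Assume $(H^+)$, together with $\alpha_2=0$, $\ell_k-\ell_{k-1}=o(a_k)$ and $\mu_k=o(A_k)$. Then $\mathcal V_k\sim a_k/A_k$ as $k\to+\infty$.*

*Proof.* We first check that $b_k\sim a_k$. Given $\eta>0$, for large $k$ we have

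$$
t_{k+1}a_k=\ell_k\le(t_k-1)a_{k-1}+(1+\eta)a_k .
$$

By (3), the numbers $w_k=a_k-(1+\eta)b_k$ then satisfy $w_k\le\alpha_kw_{k-1}$. Condition $(K_0)$ gives $\limsup w_k\le0$. Since $s_1\le b_k\le a_k$, the claim follows.

Hence $B_k\sim A_k$, and (18) gives $\mathcal V_k\ge(1-o(1))a_k/A_k$. Summing the hypothesis on $(\ell_k)$ gives $\ell_k=o(A_k)$. Therefore

$$
b_k\le\Lambda_k\le\ell_k+\mu_k=o(B_k).
$$

For the upper bound, fix $\eta\in\,]0,1[$, and let $n$ be the least index with $B_n\ge\eta B_N$. As $N\to+\infty$, we have $n\to+\infty$ and $B_n\sim\eta B_N$. All estimates below are uniform over the problems that define $\mathcal V_N$. By the first part of (15),

$$
X_k\le M_k\le M_n=\mathcal O(B_N^{-2})\qquad(n\le k\le N).
$$

Sum Proposition 2.3(iii), and use (11) and $b_k/\Lambda_k\le\theta_k$. This gives

$$
\sum_{k=n+1}^Nb_k\frac{\varepsilon_k}{\Lambda_k}\le V_n+\Lambda_NM_n\le5\Lambda_NM_n=o(1/B_N).
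$$

The identity $U_k-\Lambda_kX_k=\varepsilon_k+\nu_k\langle g_k-G_k,G_k\rangle$ shows that

$$
0\le M_k-X_k\le\frac{\varepsilon_k}{\Lambda_k}+2\sqrt{X_k\frac{\varepsilon_k}{\Lambda_k}} .
$$

By the Cauchy–Schwarz inequality, $\sum_{k=n+1}^Nb_k(M_k-X_k)=o(1/B_N)$.

Next, (13) implies $F_{k-1}-F_k\ge2b_kX_k+(\lambda_k-b_k)(X_k-X_{k-1})$. The sequence $(\lambda_k-b_k)$ is nonnegative and nondecreasing. Summation by parts gives, uniformly for $n\le j<N$,

$$
F_j\ge2\sum_{k=j+1}^Nb_kX_k-\lambda_NM_n\ge2(B_N-B_j)M_N-o(1/B_N).
$$

Since $\alpha_1=\alpha_2=0$, we have $t_2=1$, $z_1=x_2$ and $s_1g_1=x_1-x_2$. By (5), $\mathcal E_1\le\frac12\|x_1-x^*\|^2\le\frac12$. Summing (7), we obtain

$$
\frac12\ge(1-o(1))\sum_{j=n}^{N-1}b_{j+1}F_j\ge(B_N-B_n)^2M_N-o(1).
$$

Thus $2B_N^2M_N\le(1-\eta)^{-2}+o(1)$. Since $\|v_N\|\le b_N\sqrt{2M_N}$, it remains to let $\eta$ tend to $0$. $\square$

### 3.3. Nonincreasing sequences of potentials

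The identity $e_k(g_k)=0$ says that a supporting hyperplane found at one iteration is still valid at all later ones. This fails for general nonincreasing potentials, and so does the improved rate.

**Theorem 3.6.** *Assume $(H^+)$, and let $R>0$ and $k\ge2$. There is a nonincreasing sequence of convex functions $\Theta_j:\mathbb R^2\to\mathbb R_+$, vanishing only at the origin and with $1/s_j$-Lipschitz gradients, for which the scheme*

$$
y_j=x_j+\alpha_j(x_j-x_{j-1}),\qquad x_{j+1}=y_j-s_j\nabla\Theta_j(y_j),\qquad x_0=x_1=(R,0)
$$

*satisfies $\|x_{k+1}-x_k\|\ge R\sqrt{s_k/(8A_k)}$.*

*Proof.* Let $\sigma=R/(2B_k)$ and $\kappa=\sqrt{\sigma R/(4s_k)}$. For $j<k$, set $\varphi_j(\xi,0)=\sigma|\xi|$, and $\varphi_j(\xi,\zeta)=+\infty$ when $\zeta\ne0$. For $j\ge k$, set

$$
\varphi_j(\xi,\zeta)=\frac\sigma2|\xi|+\Big|\frac\sigma2\xi+\kappa\zeta\Big| .
$$

The sequence $(\varphi_j)$ is nonincreasing. Let $\Theta_j$ be the Moreau envelope of $\varphi_j$ with index $s_j$. By Appendix A, these functions have the required properties, and $x_{j+1}=\operatorname{prox}_{s_j\varphi_j}(y_j)$.

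Lemma 3.1, with $\nu_j=0$, gives $y_k=(R/2+\sigma s_k,0)$. The vector $(\sigma,\kappa)$ is a subgradient of $\varphi_k$ at $(R/2,-s_k\kappa)$, so this point is $x_{k+1}$. Since $x_k$ lies on the first axis,

$$
\|x_{k+1}-x_k\|\ge s_k\kappa=R\sqrt{s_k/(8B_k)}\ge R\sqrt{s_k/(8A_k)} .\qquad\square
$$

For a constant step size, this lower bound has the order $\Sigma_k^{-1/2}$ of Theorem 1.1. The direct sum used in Corollary 3.3 also applies to the functions $\varphi_j$. It rules out any prescribed divergent gain over that order with a single sequence of potentials on $\ell^2$.

## 4. APPLICATION TO POLYNOMIAL PARAMETERS

### 4.1. The case $\alpha_k=1-\alpha/k^q$

As in [4, Section 3], take

$$
\alpha_k=1-\frac{\alpha}{k^q},\qquad \rho_k=\frac{\beta}{k^r},\qquad \mu_k=\mu\,k^{r+d},
$$

with $\alpha,\beta,\mu>0$, $q\in[0,1]$ and $r,d\ge0$. We require $\alpha\le1$ if $q=0$, $\alpha>3+d$ if $q=1$, and $\beta\le1$ if $r=0$.

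**Corollary 4.1.** *With these parameters, every sequence generated by (RIPA) satisfies*

$$
\Phi(p_k)-\min\Phi=o\big(k^{-1-q-d}\big),\qquad
\|x_{k+1}-x_k\|=o\Big(\frac1k\Big),\qquad
\|x_k-p_k\|=o\big(k^{-1+\max\{r/2,\;r-q\}}\big).
$$

*If $r\le q+1$ and the algorithm is started at a sufficiently large index, these rates are optimal in the sense of Theorem 3.2 and Corollary 3.3.*

*Proof.* By Lemma A.2, $(K_0)$ holds, and $t_{k+1}$ is equivalent to $k^q/\alpha$ if $q<1$ and to $k/(\alpha-1)$ if $q=1$. For large $k$, we have $t_{k+1}-t_k=(1-\alpha_k)t_{k+1}-1$ and

$$
0\le\frac{\ell_k-\ell_{k-1}}{a_k}\le2(t_{k+1}-t_k)+t_k\Big(1-\frac{s_{k-1}}{s_k}\Big).
$$

The right side tends to $0$ if $q<1$, and to $(2+d)/(\alpha-1)<1$ if $q=1$. The monotonicity conditions are clear, so $(H^+)$ holds after a shift of the index. Finally, $a_k$ has order $k^{q+d}$ and $A_k$ has order $k^{1+q+d}$. In particular, $\mu_k=\mathcal O(A_k)$ exactly when $r\le q+1$. $\square$

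| Quantity | Theorem 1.1 | Optimal rate |
|---|---|---|
| $\Phi(p_k)-\min\Phi$ | $o(k^{-1-q})$ | $o(k^{-1-q})$ |
| $\lVert x_{k+1}-x_k\rVert$ | $o(k^{-(1+q)/2})$ | $o(k^{-1})$ |
| $\lVert x_k-p_k\rVert$, $r\le2q$ | $o(k^{(r-1-q)/2})$ | $o(k^{r/2-1})$ |
| $\lVert x_k-p_k\rVert$, $r\ge2q$ | $o(k^{(r-1-q)/2})$ | $o(k^{r-1-q})$ |

*Figure 1: Rates for a constant step size ($d=0$) and $0\le r\le q+1$.*

For $0<q<1$ and strong under-relaxation ($r>2q$, or $r=2q$ and $\beta<\alpha^2$), [4, Corollary 3.5] also bounds the velocity by $\mathcal O(k^{q-r})$. In the range of Figure 1, that bound reaches $\mathcal O(1/k)$ only at $r=q+1$.

**Corollary 4.2.** *Let $\alpha_k=\max\{0,1-\alpha/k^q\}$ with $\alpha>3$ and $0<q<1$. Let $s_k\equiv s$, and let $(\mu_k)$ be nondecreasing with $s\le\mu_k=o(k^{1+q})$. Then $\mathcal V_k\sim(1+q)/k$.*

*Proof.* The numbers $\tau_k=1/(1-\alpha_k)$ satisfy $\tau_k-\tau_{k-1}\le1/\alpha$. Hence $\bar t_k=\frac{\alpha}{\alpha-1}\tau_{k-1}$ satisfies $\bar t_k\ge1+\alpha_k\bar t_{k+1}$ for $k\ge2$, and iteration gives $t_k\le\bar t_k$. It follows that $t_{k+1}-t_k=t_{k+1}/\tau_k-1\le1/(\alpha-1)$. So $(H^+)$ holds with $m=2/(\alpha-1)$.

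We have $\alpha_2=0$, and the other hypotheses of Theorem 3.5 follow from the preceding proof. Finally, $a_k/A_k\sim(1+q)/k$. $\square$

### 4.2. Inertial gradient methods

Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer. Then $f$ is the Moreau envelope with index $1/L$ of a convex lower semicontinuous proper function [6, Theorem 18.15]. For $0<s\le1/L$, the method $x_{k+1}=y_k-s\nabla f(y_k)$ is therefore (RIPA) with $\mu_k=1/L$ and $\rho_k=sL$. Moreover, $\nabla f(x_k)=L(x_k-p_k)$. Corollary 4.1 gives

$$
\|\nabla f(x_k)\|=o(1/k)
$$

for every constant inertial coefficient in $[0,1[$, and for $\alpha_k=1-\alpha/k^q$ with $\alpha>0$ and $0<q<1$.

## APPENDIX A. AUXILIARY RESULTS

The Moreau envelope with index $s>0$ of a convex lower semicontinuous proper function $\varphi$ is $x\mapsto\min_\xi\{\varphi(\xi)+\frac1{2s}\|x-\xi\|^2\}$. It is convex, with the same minimizers and minimum value as $\varphi$. It is nondecreasing in $\varphi$ and nonincreasing in $s$. Its gradient $(I-\operatorname{prox}_{s\varphi})/s$ is $1/s$-Lipschitz; see [6].

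**Lemma A.1** (see [4, Lemma B.2]). *Let $a_k\ge0$ with $A_k=\sum_{i\le k}a_i\to+\infty$. Let $(W_k)$ be nonnegative and nonincreasing, with $\sum_ia_iW_i<+\infty$. Then $A_kW_k\le\sum_ia_iW_i$ and $A_kW_k\to0$.*

*Proof.* For $0\le n<k$, with $A_0=0$, we have $(A_k-A_n)W_k\le\sum_{i>n}a_iW_i$. Take $n=0$ for the first claim. For the second, let $k$ and then $n$ tend to infinity. $\square$

**Lemma A.2** ([4, Proposition 3.1]). *Let $\alpha_k\in[0,1[$, and suppose that $\frac1{1-\alpha_{k+1}}-\frac1{1-\alpha_k}\to c\in[0,1[$. Then $(K_0)$ holds and $(1-\alpha_k)t_{k+1}\to1/(1-c)$.*
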